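\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand\thesection{\Roman{section}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}

\title{\bfseries Equivalent Kernel and Pointwise Normality of\\ Expectile Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Little is known about the sampling distribution of a growing neural network whose hidden weights are trained. We determine it for sigmoid networks with one hidden layer and $d$ inputs, fitted with the squared or the asymmetric squared loss. Let $V_n$ bound the output weights and $M_n$ the hidden weights, with $M_n^{2d+1}$ polynomially smaller than $nV_n^2$. Under growth and approximation conditions, the estimation error is to first order an explicit ideal low-pass filter applied to the noise, however wide the network is. This gives the exact constant in the squared error. Under stronger conditions, including $\log M_n=o(\log (nV_n))$, the estimator is asymptotically normal at every interior point, with a variance in closed form. We also obtain its exact uniform error, confidence intervals and simultaneous bands. The results cover Sobolev functions at the minimax rates.

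\textbf{keywords: neural networks, expectile regression, equivalent kernel, normality, confidence bands}
\end{abstract}

\section{Introduction}

The prediction of a neural network is usually reported without a standard error. With applications to statistical genetics in mind, Lin, Shen and Lu \cite{LSL} sought an asymptotic theory for the network
$$
f(x)=\alpha_0+\sum_{j=1}^{r}\alpha_j\,\sigma(\gamma_j^Tx+\gamma_{0,j}),\qquad \sigma(t)=\frac1{1+e^{-t}},
$$
fitted with the asymmetric squared loss of Newey and Powell \cite{NP}. Their central limit theorem concerns the sample average of the fitted function $\hat f_n$, centred at its own population average. It does not say how far $\hat f_n(x)$ is from the conditional expectile $f_\tau(x)$ of an individual with covariates $x$.

We answer that question for their sieve and their estimator, without debiasing, subsampling or fixing any weights. In one dimension, with $L_n=\frac12\log(nV_n^2/M_n^3)$, the answer is
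$$
\sqrt{\frac{n}{M_nL_n}}\,\big(\hat f_n(x)-f_\tau(x)\big)\dto N\Big(0,\ \frac{v(x)}{\pi^2(1+|x|)\,p(x)\,w(x)^2}\Big),\qquad -1<x<1 .
$$
Here $p$ is the design density and $v/w^2$ is the asymptotic variance of a sample expectile. In every dimension, the trained network fits the noise at all frequencies inside an explicit polytope and at none outside it. Its effective number of parameters is therefore set by the two weight bounds and not by the width.

To our knowledge these results are new even for least squares. For growing network sieves, normality has been studied for functionals that can be estimated at rate $\sqrt n$ \cite{CW,SJSL,FLM}, and Horel and Giesecke \cite{HG} state a functional limit in terms of the maximizer of a Gaussian process. Pointwise limits are available for an explicitly constructed network \cite{LBS}, for random hidden weights that are not trained \cite{BGG}, and for ensembles over subsamples \cite{ML}. Upper bounds on the uniform error are known for smooth activations \cite{DLLX} and for adversarial training \cite{Im}. None of these gives the pointwise law or the exact error of the empirical risk minimizer.

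Several ingredients are borrowed. The equivalent kernel point of view follows Silverman's work on smoothing splines \cite{Si}. Fourier and ridge representations of networks are classical \cite{Ba,Ca}; see \cite{FW} for a recent use with sigmoids. That smooth neurons with small weights lie close to a linear space was observed in \cite{LSS,WL}. Our treatment of Gram matrices follows the theory of series estimators \cite{BCCK}. The new steps are a pair of matching bounds that locate the cutoff frequency exactly, and their transfer to the nonconvex estimator, both in $L^2$ and at single points.

Section II introduces the estimator and the assumptions. Section III determines which frequencies the sieve can represent. Section IV derives the equivalent kernel and the exact squared error. Section V proves normality at every interior point.

\section{Expectile neural networks}

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, where $X\in\X=[-1,1]^d$ and $EY^2<\infty$. The dimension $d$ and the level $\tau\in(0,1)$ are fixed. Put
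$$
\ell(u)=|\tau-\one\{u<0\}|\,u^2,\qquad \psi(u)=\ell'(u)/2,\qquad \mathcal R_n(f)=\frac1n\sum_{i=1}^n\ell\big(Y_i-f(X_i)\big).
$$
The conditional expectile $f_\tau$ is defined by $E[\psi(\epsilon)\mid X=x]=0$, where $\epsilon=Y-f_\tau(X)$. It is the conditional mean when $\tau=1/2$. For other $\tau$ it differs from the mean function used as the target in \cite{LSL}, and the estimator converges to $f_\tau$. Let
$$
w(x)=E\big[\,|\tau-\one\{\epsilon<0\}|\mid X=x\big],\qquad v(x)=E[\psi(\epsilon)^2\mid X=x].
$$
For $V_n\ge1$ the sieve is
$$
\mathcal F_{r_n}=\Big\{\alpha_0+\sum_{j=1}^{r_n}\alpha_j\sigma(\gamma_j^Tx+\gamma_{0,j}):\ \sum_{j=0}^{r_n}|\alpha_j|\le V_n,\ \max_j\big(|\gamma_j|_1+|\gamma_{0,j}|\big)\le M_n\Big\}.
$$
The estimator is any measurable $\hat f_n\in\mathcal F_{r_n}$ with $\mathcal R_n(\hat f_n)\le\inf_{\mathcal F_{r_n}}\mathcal R_n+\eta_n$, for a given tolerance $\eta_n\ge0$. We write $V$ and $M$ for $V_n$ and $M_n$. A \emph{neuron} is a function $\sigma(\gamma^Tx+\gamma_0)$ with $|\gamma|_1+|\gamma_0|\le M$. Let $\K$ be the closed, symmetric, convex hull in $C(\X)$ of the neurons and the constant $1$, so that $\mathcal F_{r_n}\subset V\K$.

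The equivalent kernel $D_x$ is defined by
\begin{equation}\label{eq:kernel}
\begin{gathered}
L=\frac12\log\frac{nV^2}{M^{2d+1}},\qquad \Omega=\frac{ML}{\pi},\qquad \nu_x(\xi)=|\xi|_1+|\xi^Tx|,\\
D_x(z)=\frac1{(2\pi)^d}\int_{\nu_x(\xi)\le\Omega}e^{i\xi^Tz}\,d\xi .
\end{gathered}
\end{equation}
With $p$ the density of $X$, the local degrees of freedom, the total degrees of freedom and the squared standard error are
\begin{equation}\label{eq:se}
\kappa_n(x)=\Big(\frac{ML}{2\pi^2}\Big)^d\operatorname{vol}\{\nu_x\le1\},\qquad k=\int_\X\kappa_n(x)\,dx,\qquad s_n^2(x)=\frac{\kappa_n(x)\,v(x)}{n\,p(x)\,w(x)^2}.
\end{equation}
Note that $\kappa_n(x)=D_x(0)=\int D_x^2$, and that $\kappa_n(x)$ and $k$ are of order $(ML)^d$.

We use the following assumptions.
\begin{itemize}
\item[(A1)] The functions $p,w,v$ are continuous and positive on $\X$. Moreover, $\sup_xP(|\epsilon|\le t\mid X=x)\le Ct$ for $t>0$, and $\sup_xE[\epsilon^2\one\{|\epsilon|>t\}\mid X=x]\to0$ as $t\to\infty$.
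\item[(A2)] $M^{2d+1}\le n^{1-c}V^2$ for some $c>0$. Also $M/L\to\infty$, $kL^d\log n=o(n)$ and $r_n/k\to\infty$.
\item[(A3)] There are $f_n^*\in(V/2)\K$ with $\|f_n^*-f_\tau\|_2=o(\sqrt{k/n})$, and $\eta_n=o(k/n)$.
\end{itemize}
There is no upper bound on $r_n$. Assumption (A3) says that the approximation and optimization errors are smaller than the noise. Corollary \ref{cor:sob} verifies the assumptions for Sobolev functions.

Assumptions (A1) and (A2) are in force throughout. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken over $\X$, and $\hat g(\xi)=\int g(z)e^{-i\xi^Tz}dz$ denotes the Fourier transform. We put
$$
\omega=wp,\qquad \ip fg=\int_\X fg\,\omega\,dx,\qquad \|f\|^2=\ip ff,\qquad R=V\sqrt n=M^{d+1/2}e^L .
$$
By (A2), each of $n,M,k,V,R$ is at most $e^{CL}$. We call a quantity \emph{negligible} if it is $O(e^{-AL})$ for every $A$. Since $M/L\to\infty$, both $e^{-aM}$ and $e^{-a\sqrt{ML}}$ are negligible for each $a>0$.

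The proofs use a parameter $\delta\le1/20$ with $1/\delta$ an integer. We let $n\to\infty$ first and $\delta\to0$ afterwards. The constants $C,c$ depend on neither $n$ nor $\delta$, while the symbols $O$ and $o$ refer to fixed $\delta$. Inequalities are meant for $n$ large. Finally,
$$
\delta'=\delta+\sup\{|\omega(x)-\omega(y)|:|x-y|_\infty\le2\delta\},
$$
which tends to zero with $\delta$.

\section{Frequencies of the sieve}

By a \emph{cutoff} we mean a compactly supported $\varphi:\R^d\to[0,1]$, independent of $n$, whose derivatives of order $j$ are bounded by $C_\varphi^{j+1}(j!)^2$. There is a cutoff equal to one on any given compact set and supported in any given neighbourhood of that set \cite[Section 1.4]{Ho}. Integrating by parts $j$ times and optimizing over $j$ gives
\begin{equation}\label{eq:gevrey}
\hat\varphi(\xi)=O\big(e^{-c_\varphi\sqrt{|\xi|}}\big).
\end{equation}

Let $Q=\{|x-x_0|_\infty\le\delta\}$ be a cube contained in $\X$, and write $\nu=\nu_{x_0}$. The \emph{core} of $Q$ is $\{|x-x_0|_\infty\le\delta-2\delta^2\}$, and the rest of $Q$ is its \emph{margin}. Choose three cutoffs:
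\begin{itemize}
\item $\chi$ is supported in $Q$ and equals one on the core;
\item $\varphi^-$ is even, is supported in $\{\delta\le\nu\le1-3\delta\}$, and equals one on $\{2\delta\le\nu\le1-4\delta\}$;
\item $\varphi^+$ is even, is supported in $\{\nu\le1+6\delta\}$, and equals one on $\{\nu\le1+5\delta\}$.
\end{itemize}
Define real even kernels $K^\pm$ by $\hat K^\pm(\xi)=\varphi^\pm(\xi/\Omega)$. They satisfy $|K^\pm|\le Ck$ and $\int|K^\pm|=O(1)$. By \eqref{eq:gevrey}, they are uniformly negligible outside any fixed neighbourhood of the origin. For $x\in Q$ we have $|\nu_x-\nu|\le\delta\nu$, so Plancherel's identity gives
\begin{equation}\label{eq:planch}
\int_{\R^d}(K^\pm)^2\le Ck,\qquad \int_{\R^d}(K^\pm-D_x)^2\le C\delta k .
\end{equation}

The first lemma shows that frequencies below $\Omega$ need only a vanishing fraction of the available output weight.

\begin{lem}\label{lem:low}
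Let $\lambda$ be a finite signed measure on $Q$ and let $g=K^-*\lambda$. There is a function
$$
\tilde g\in e^{-\delta L/2}\,R\,k^{-1/2}\|g\|_{L^2(\R^d)}\,\K,
$$
depending linearly on $\lambda$, such that $\|g-\tilde g\|_\infty$ is at most $|\lambda|(Q)$ times a negligible quantity independent of $\lambda$.
\end{lem}

\begin{proof}
For a unit vector $\theta$ put $\gamma_\theta=(1-2\delta)M\theta/\nu(\theta)$, and let $g_0(z)=g(x_0+z)$. Fourier inversion in polar coordinates gives
$$
g_0(z)=\int_{S^{d-1}}g_\theta(\gamma_\theta^Tz)\,d\theta,\qquad \hat g_\theta(u)=\pi(2\pi)^{-d}\,|\gamma_\theta|_2^d\,|u|^{d-1}\,\hat g_0(u\gamma_\theta).
$$
The function $\hat g_\theta$ is smooth and supported in $\delta L\le\pi|u|\le(1-\delta)L$. Define a real Schwartz function $a_\theta$ by $\hat a_\theta(u)=i\pi^{-1}\sinh(\pi u)\,\hat g_\theta(u)$. The Fourier transform of $\sigma'$ is $\pi u/\sinh(\pi u)$, so $a_\theta*\sigma$ and $g_\theta$ have the same derivative. Both vanish at $-\infty$, so they are equal, and
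$$
g(x)=\int_{S^{d-1}}\int_\R a_\theta(b)\,\sigma\big(\gamma_\theta^T(x-x_0)-b\big)\,db\,d\theta .
$$
Let $\tilde g$ be the part of this integral over $|b|\le2\delta M$. There $|\gamma_\theta|_1+|\gamma_\theta^Tx_0+b|\le\nu(\gamma_\theta)+2\delta M=M$, so only neurons occur. By Plancherel's identity and the same polar coordinates,
$$
\iint a_\theta(b)^2\,db\,d\theta\le Ce^{2(1-\delta)L}M^dL^{d-1}\|g\|^2_{L^2(\R^d)} .
$$
By the Cauchy--Schwarz inequality, the total weight in $\tilde g$ is at most
$$
CM^{(d+1)/2}L^{(d-1)/2}e^{(1-\delta)L}\|g\|_{L^2(\R^d)}\le CL^de^{-\delta L}Rk^{-1/2}\|g\|_{L^2(\R^d)} .
$$
This proves the first claim.

For the second, let $A_\theta$ be the function $a_\theta$ obtained when $\lambda$ is the unit mass at $x_0$. In general $a_\theta(b)=\int A_\theta(b-\gamma_\theta^T(y-x_0))\,d\lambda(y)$, and $|\gamma_\theta^T(y-x_0)|\le\delta M$ for $y\in Q$. Up to a constant factor,
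$$
\hat A_\theta(Lt)=|\gamma_\theta|_2^dL^{d-1}|t|^{d-1}\sinh(\pi Lt)\cdot\varphi^-\big(\pi(1-2\delta)t\theta/\nu(\theta)\big).
$$
This function of $t$ is supported in $\delta\le\pi|t|\le1$. On that set, Cauchy's estimate bounds the $j$th derivative of the factor before $\varphi^-$ by $e^{CL}j!$. The product therefore satisfies the derivative bounds of a cutoff multiplied by $e^{CL}$, uniformly in $\theta$. As in \eqref{eq:gevrey}, $A_\theta(b)=O(e^{CL-c_\delta\sqrt{L|b|}})$. Hence $\int_{|b|>\delta M}|A_\theta(b)|\,db$ is negligible.
\end{proof}

The second lemma is the matching bound for frequencies above $\Omega$.

\begin{lem}\label{lem:high}
Let $Hf=\chi f-K^+*(\chi f)$. Uniformly in $f\in\K$,
$$
\|Hf\|_\infty=O\big(e^{-(1+\delta)L}\big),\qquad \|Hf\|_2=O\big(M^{-1/2}e^{-(1+\delta)L}\big).
$$
\end{lem}

\begin{proof}
The map $g\mapsto g-K^+*g$ has norm $O(1)$ on $L^2(\R^d)$ and on $L^\infty(\R^d)$. It annihilates square integrable functions with spectrum in $\{\nu\le(1+5\delta)\Omega\}$. Write $\chi=\chi_1+\chi_2$ with $\hat\chi_1=\hat\chi\,\one\{\nu\le\delta\Omega\}$. By \eqref{eq:gevrey}, $\chi_2$ is negligible in both norms, and hence so is $H1$.

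By convexity it remains to treat a neuron $f=\sigma(\gamma^Tx+\gamma_0)$ with $\gamma\ne0$. If $|\gamma^Tx_0+\gamma_0|>2\delta M$, then $f$ is within $e^{-\delta M}$ of a constant on $Q$, and $Hf$ is negligible. Otherwise $\nu(\gamma)\le(1+2\delta)M$. Put $\beta=(1+2\delta)M/\nu(\gamma)\ge1$ and $u_0=\beta(1+\delta)L/\pi$. In the identity
$$
\sigma(t)=\frac12+\int_0^\infty\frac{\sin(ut)}{\sinh(\pi u)}\,du,
$$
let $\sigma_2$ be the integral over $u>u_0$. Its norms in $L^2(\R)$ and $L^\infty(\R)$ are at most $Ce^{-\pi u_0}$. Put $f_2=\sigma_2(\gamma^Tx+\gamma_0)$ and $f_1=f-f_2$, so that
$$
\chi f=\chi_1f_1+\chi_2f_1+\chi f_2 .
$$
On the spectrum of the first term we have $\nu\le\delta\Omega+u_0\nu(\gamma)\le(1+5\delta)\Omega$, so that term is annihilated. The second term is negligible because $f_1$ is bounded. The third is bounded by $Ce^{-\beta(1+\delta)L}$, and its $L^2$ norm is at most
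$$
C|\gamma|_2^{-1/2}e^{-\pi u_0}\le C(\beta/M)^{1/2}e^{-\beta(1+\delta)L}.
$$
Both bounds are largest at $\beta=1$.
\end{proof}

Next we remove the width constraint. Let $m\in[M,2M]$ be a multiple of $\delta^{-2}$, and divide $\X$ into $m^d$ equal cubic \emph{cells}. Let $\cP$ be the space of functions that are, on each cell, polynomials of degree less than $q=\lceil A_0L\rceil$ in each variable. Here $A_0$ is a large constant independent of $\delta$. Let $\Pi$ be the orthogonal projection onto $\cP$ for $\ip\cdot\cdot$.

\begin{lem}\label{lem:poly}
The space $\cP$ has dimension $N\le Ck$, and $\|h\|_\infty\le\zeta\|h\|$ for $h\in\cP$, where $\zeta^2=CkL^d$. Moreover,
$$
\sup_{f\in\K}\|f-\Pi f\|_\infty\le(nR)^{-2},\qquad \Pi\mathcal F_{r_n}=V\,\Pi\K .
$$
\end{lem}

\begin{proof}
We have $N=(mq)^d$. Expanding in Legendre polynomials on each cell gives $\|h\|_\infty^2\le Cm^dq^{2d}\|h\|^2$. On a cell, the argument of a neuron stays within $1$ of its value at the centre. Since $\sigma$ is holomorphic and bounded on $\{|\operatorname{Im}t|\le2\}$, Taylor's formula approximates each neuron uniformly within $C2^{-q}$ by an element of $\cP$. Thus $\|f-\Pi f\|_\infty\le C\zeta2^{-q}$ on $\K$, which is at most $(nR)^{-2}$ when $A_0$ is large. By Carath\'eodory's theorem, each point of $\Pi\K$ is a convex combination of the projections of at most $N+1$ signed neurons or constants $\pm1$. Finally, $r_n\ge N+1$ by (A2).
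\end{proof}

The last lemma of this section is needed only to verify (A3). Let $H^s$ consist of the restrictions to $\X$ of functions in the Sobolev space $H^s(\R^d)$.

\begin{lem}\label{lem:sob}
Let $f\in H^s$ with $s>0$, and fix $\vartheta>0$. There are $f_n^*\in M^{(1+d/2-s)_+}e^{\vartheta L}\K$ with $\|f_n^*-f\|_2=o(k^{-s/d})$. If $s>d/2$, they also satisfy $\|f_n^*-f\|_\infty=o(k^{1/2-s/d})$.
\end{lem}

\begin{proof}
Extend $f$ to $\R^d$ and discard the frequencies with $|\xi|_1>\vartheta\Omega/8$. The error is $o(\Omega^{-s})$ in $L^2$. If $s>d/2$, it is uniformly $o(\Omega^{d/2-s})$ by the Cauchy--Schwarz inequality. What remains is a mixture of waves $\cos(\xi^Tx+\phi)$ with weights $(2\pi)^{-d}|\hat f(\xi)|$.

For one such wave put $\gamma=M\xi/(4|\xi|_1)$ and $u=4|\xi|_1/M$, so that $\pi u\le\vartheta L/2$. Let
$$
F(t)=-\frac{\sinh(\pi u)}{\pi}\int_{|b|\le M/2}\sin(ub+\phi)\,\sigma(t-b)\,db .
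$$
For $|t|\le M/4$ we have $F'(t)=-u\sin(ut+\phi)+O(e^{\pi u-M/4})$. Thus $F(\gamma^Tx)-F(0)+\cos\phi$ differs negligibly from the wave on $\X$. Since $\sinh y\le ye^y$, this function belongs to $(1+8|\xi|_1)e^{\vartheta L/2}\K$. Now integrate over $\xi$ and use
$$
\int_{|\xi|_1\le\vartheta\Omega/8}(1+|\xi|_1)|\hat f(\xi)|\,d\xi=O\big(\Omega^{(1+d/2-s)_+}\sqrt{\log\Omega}\big)=o\big(M^{(1+d/2-s)_+}e^{\vartheta L/2}\big).\qedhere
$$
\end{proof}

\section{Consistency and the equivalent kernel}

Define the score process and the filtered noise by
$$
W(g)=\frac1{\sqrt n}\sum_{i=1}^n\psi(\epsilon_i)g(X_i),\qquad T(x)=\frac{W\big(D_x(x-\cdot)\big)}{\omega(x)} .
$$
Then $EW(g)^2=\int g^2vp\,dx$, which is comparable to $\|g\|^2$. Let $Z\in\cP$ be determined by $\ip Zh=W(h)$ for $h\in\cP$. Given $f_n^*\in(V/2)\K$, put
$$
\cC=R\,\Pi\K,\qquad \cD=\cC-\sqrt n\,\Pi f_n^*,\qquad \hat h=\sqrt n\,\Pi(\hat f_n-f_n^*)\in\cD,\qquad \rho=\zeta\sqrt{\frac{\log n}n}.
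$$
By (A2), $\rho\to0$. The next lemma says that $\hat h$ is close to any point that nearly satisfies the optimality condition for the projection of $Z$ onto $\cD$.

\begin{lem}\label{lem:comp}
Let $h_0\in\cP$ and $a_1,a_2\ge0$ be random, with $\|h_0\|=O_p(\sqrt k)$ and $\|h_0\|_\infty=O_p(\zeta\sqrt{\log n})$. Suppose that, with probability tending to one, $h_0\in\cD$ and
\begin{equation}\label{eq:vi}
\ip{Z-h_0}{h-h_0}\le a_1\|h-h_0\|+a_2\qquad\text{for all }h\in\cD .
\end{equation}
Then
$$
\|\hat h-h_0\|\le C(a_1+\sqrt{a_2})+O_p\big(\rho\sqrt k+\sqrt n\,\|f_n^*-f_\tau\|_2+\sqrt{n\eta_n}\big).
$$
\end{lem}

\begin{proof}
Let $J(h)=\frac12\sum_i\ell\big(Y_i-f_n^*(X_i)-h(X_i)/\sqrt n\big)$. By Lemma \ref{lem:poly} and $|\ell'(u)|\le2|u|$, uniformly in $f\in\mathcal F_{r_n}$,
$$
\Big|\frac n2\mathcal R_n(f)-J\big(\sqrt n\,\Pi(f-f_n^*)\big)\Big|\le CV(nR)^{-2}\sum_i(|Y_i|+V)=O_p(n^{-2}).
$$
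By the same lemma, every element of $\cD$ equals $\sqrt n\,\Pi(f-f_n^*)$ for some $f\in\mathcal F_{r_n}$. Hence
\begin{equation}\label{eq:opt}
J(\hat h)\le J(h_0)+n\eta_n+O_p(n^{-2}).
\end{equation}

Let $P_n$ be the empirical measure, and let $\phi(x)\in\R^N$ list the values of an orthonormal basis of $\cP$, so that $|\phi(x)|_2\le\zeta$. For any weights $0\le\beta_n(X,Y)\le1$, the matrix $\beta_n\phi\phi^T$ has norm at most $\zeta^2$, and its expected square has norm at most $C\zeta^2$. The matrix Bernstein inequality \cite{Tr} gives
\begin{equation}\label{eq:gram}
\sup_{g,h\in\cP,\ \|g\|=\|h\|=1}\big|(P_n-P)(\beta_ngh)\big|=O_p\Big(\sqrt{\frac{\zeta^2\log N}{n}}+\frac{\zeta^2\log N}{n}\Big)=O_p(\rho).
\end{equation}

Put $\Delta=\hat h-h_0$. The loss is strongly convex. By \eqref{eq:gram} with $\beta_n=1$, with probability tending to one,
\begin{equation}\label{eq:sc}
J(\hat h)\ge J(h_0)-\Psi+c\|\Delta\|^2,\qquad \Psi=\frac1{\sqrt n}\sum_i\psi\Big(Y_i-f_n^*(X_i)-\frac{h_0(X_i)}{\sqrt n}\Big)\Delta(X_i).
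\end{equation}
The function $\psi$ is $1$-Lipschitz, and
$$
\big|\psi(\epsilon-t)-\psi(\epsilon)+|\tau-\one\{\epsilon<0\}|\,t\big|\le|t|\,\one\{|\epsilon|\le|t|\}.
$$
The event $\|h_0\|_\infty\le A\rho\sqrt n$ has probability arbitrarily close to one when the constant $A$ is large. On this event,
$$
\Psi\le W(\Delta)-P_n\big(|\tau-\one\{\epsilon<0\}|\,h_0\Delta\big)+P_n\big(\one\{|\epsilon|\le A\rho\}\,|h_0\Delta|\big)+\sqrt n\,P_n\big|(f_n^*-f_\tau)\Delta\big| .
$$
Apply \eqref{eq:gram} to the second term. Apply the Cauchy--Schwarz inequality and then \eqref{eq:gram} to the last two terms, using $P(|\epsilon|\le A\rho\mid X)\le CA\rho$. We obtain
$$
\Psi\le\ip{Z-h_0}{\Delta}+O_p\big(\rho\sqrt k+\sqrt n\,\|f_n^*-f_\tau\|_2\big)\,\|\Delta\| .
$$
Together with \eqref{eq:vi}, \eqref{eq:opt} and \eqref{eq:sc}, this is a quadratic inequality for $\|\Delta\|$. Solving it proves the lemma.
\end{proof}

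\begin{thm}[Equivalent kernel]\label{thm:kernel}
Under (A1)--(A3),
\begin{equation}\label{eq:exp}
\hat f_n(x)-f_\tau(x)=\frac1{n\,p(x)\,w(x)}\sum_{i=1}^nD_x(x-X_i)\,\psi(\epsilon_i)+\mathrm{Rem}_n(x),
\end{equation}
where $\|\mathrm{Rem}_n\|_2=o_p(\sqrt{k/n})$.
\end{thm}

\begin{proof}
We construct two approximations of $T$. The first is nearly a network in the sieve, and the second certifies that it is nearly optimal.

\emph{Step 1: truncation.} By (A1), we can choose $t$ so that the bounded variables
$$
\bar\psi_i=\psi(\epsilon_i)\one\{|\epsilon_i|\le t\}-E\big[\psi(\epsilon_i)\one\{|\epsilon_i|\le t\}\mid X_i\big]
$$
satisfy $E[(\psi(\epsilon_i)-\bar\psi_i)^2\mid X_i]\le\delta$. Define $\bar W$ like $W$, with $\bar\psi_i$ in place of $\psi(\epsilon_i)$. Then $E(W(g)-\bar W(g))^2\le C\delta\|g\|^2$. For a deterministic family $\mathcal G$ of $e^{O(L)}$ functions, Bernstein's inequality gives
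\begin{equation}\label{eq:bern}
\max_{\mathcal G}|\bar W(g)|=O_p\Big(\sqrt L\max_{\mathcal G}\|g\|_2+\frac L{\sqrt n}\max_{\mathcal G}\|g\|_\infty\Big).
\end{equation}

\emph{Step 2: the two approximations.} Divide $\X$ into $\delta^{-d}$ cubes $Q$ of side $2\delta$ with centres $x_Q$. Let $\chi_Q,K_Q^\pm,H_Q$ be the objects of Section III for $Q$. The margins are unions of cells and occupy a fraction at most $2d\delta$ of $\X$. Put
$$
T^-(x)=\sum_Q\frac{\bar W\big(\one_Q(\cdot)K_Q^-(x-\cdot)\big)}{\omega(x_Q)},\qquad T^+(x)=\sum_Q\frac{\chi_Q(x)\,\bar W\big(K_Q^+(x-\cdot)\big)}{\omega(x)} .
$$
If $x$ is in the core of $Q$, the function of $y$ to which $\bar W$ is applied in $T^-(x)$ differs negligibly from $K_Q^-(x-y)/\omega(x_Q)$. So \eqref{eq:planch} gives $E(T^\pm(x)-T(x))^2\le C\delta'k$ on the cores. At any $x$, all but $3^d$ of the cubes contribute negligibly, so the same expectation is at most $Ck$ on the margins. Therefore
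\begin{equation}\label{eq:Tpm}
E\|T^\pm-T\|^2\le C\delta'k .
\end{equation}

\emph{Step 3: feasibility.} We have $T^-=\sum_QK_Q^-*\lambda_Q$, where $\lambda_Q$ puts mass $\bar\psi_i/(\sqrt n\,\omega(x_Q))$ at each $X_i\in Q$. Here $|\lambda_Q|(Q)=O(\sqrt n)$ and $E\|K_Q^-*\lambda_Q\|_{L^2(\R^d)}^2\le Ck$. By Lemma \ref{lem:low}, $T^-$ differs negligibly from a function $\tilde g$ that lies in $(R/2)\K$ with probability tending to one. On that event $h_0=\Pi\tilde g$ belongs to $\cD$, and $\|h_0-T^-\|_\infty=o(1)$ by Lemma \ref{lem:poly}.

It follows that $\|h_0\|=O_p(\sqrt k)$. The gradient of $T^-$ is $O(\sqrt n\,k\,\Omega)$, so \eqref{eq:bern} on a fine grid gives
$$
\|h_0\|_\infty=O_p\big(\sqrt{kL}+kL/\sqrt n\big)=O_p(\zeta).
$$

\emph{Step 4: optimality.} Let $h\in\cD$ and $\Delta=h-h_0$. Then $\Delta=\Pi f$ for some $f\in2R\K$, and $\|f-\Delta\|_\infty\le2n^{-2}$. By definition, $\sum_Q\bar W(K_Q^+*(\chi_Qf))=\ip{T^+}f$. Hence, uniformly in $h$,
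\begin{equation}\label{eq:dec}
\ip Z\Delta=(W-\bar W)(\Delta)+\bar W\Big(\Big(1-\sum_Q\chi_Q\Big)\Delta\Big)+\ip{T^+}\Delta+\sum_Q\bar W(H_Qf)+o_p(1).
\end{equation}
The first two terms form a linear functional of $\Delta\in\cP$. Let $a_0$ be its norm. Compute it in an orthonormal basis whose elements are supported on single cells. The second term vanishes on all but $2d\delta N$ of these elements, so $Ea_0^2\le C\delta k$.

The supremum of $|\bar W(H_Qf)|$ over $f\in\K$ is attained at a neuron or at the constant $1$. Neurons are Lipschitz in their parameters, and $|\bar W(H_Qf)|\le O(\sqrt n)\|f\|_\infty$. We may therefore restrict to a net of $e^{O(L)}$ neurons, at a cost below $R^{-2}$. Lemma \ref{lem:high}, \eqref{eq:bern} and $M\le n$ now give
$$
\sup_{f\in2R\K}|\bar W(H_Qf)|=O_p\big(RLM^{-1/2}e^{-(1+\delta)L}\big)+o(1)=O_p\big(M^dLe^{-\delta L}\big)+o(1)=o_p(k).
$$
By \eqref{eq:dec}, condition \eqref{eq:vi} holds with $a_1=a_0+\|T^+-h_0\|$ and $a_2=o_p(k)$.

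\emph{Step 5: conclusion.} Lemmas \ref{lem:poly} and \ref{lem:comp} and (A3) yield
$$
\|\sqrt n(\hat f_n-f_\tau)-T\|\le C\big(a_0+\|T^+-T\|+\|T^--T\|\big)+o_p(\sqrt k).
$$
By \eqref{eq:Tpm}, the expression in parentheses has second moment at most $C\delta'k$. The left side does not depend on $\delta$, so letting $\delta\to0$ completes the proof.
\end{proof}

The leading term of \eqref{eq:exp} is a sum of independent variables. Put $t_n(x)=T(x)/(\sqrt n\,s_n(x))$.

\begin{lem}\label{lem:clt}
We have $\sup_xEt_n(x)^2\le C$, and $Et_n(x)^2\to1$ for interior $x$. At finitely many distinct interior points, the values of $t_n$ converge in law to independent standard normal variables.
\end{lem}

\begin{proof}
We have $ET(x)^2=\omega(x)^{-2}\int_\X D_x(x-y)^2v(y)p(y)\,dy$. The function $D_x^2/\kappa_n(x)$ is a fixed probability density rescaled by $1/\Omega$, so it concentrates at the origin. This gives the claims on the variance. By the Cauchy--Schwarz inequality, it also shows that covariances at distinct points tend to zero. The $i$th summand of $t_n(x)$ is at most $C\sqrt{k/n}\,|\epsilon_i|$ in absolute value. Lindeberg's condition follows from (A1) and $k=o(n)$.
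\end{proof}

\begin{thm}[Exact error]\label{thm:risk}
Under (A1)--(A3),
$$
\int_\X(\hat f_n-f_\tau)^2p\,dx=\frac{1+o_p(1)}n\int_\X\kappa_n(x)\frac{v(x)}{w(x)^2}\,dx .
$$
Moreover, with $\Phi$ the standard normal distribution function, for every $t\in\R$,
$$
\int_\X\one\{\hat f_n(x)-f_\tau(x)\le t\,s_n(x)\}\,p(x)\,dx\pto\Phi(t).
$$
\end{thm}

\begin{proof}
Let $F$ be bounded and continuous on $\R$, and let $u$ be continuous on $\X$. Computing the mean and variance with Lemma \ref{lem:clt} and dominated convergence gives
$$
\int_\X F(t_n(x))u(x)\,dx\pto\int F\,d\Phi\int_\X u(x)\,dx .
$$
This extends to $F(t)=t^2$. Indeed, $E\int(t_n^2-A)_+\,dx$ converges to $2^d\int(t^2-A)_+\,d\Phi$, which is small for large $A$. The function $ns_n^2/k$ is continuous, positive and independent of $n$. So Theorem \ref{thm:kernel} gives $\|(\hat f_n-f_\tau)/s_n-t_n\|_2\pto0$. For the first claim take $F(t)=t^2$ and $u=ns_n^2p/k$. For the second take $u=p$ and bound the indicator above and below by Lipschitz functions.
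\end{proof}

For least squares with constant noise variance, the squared error is thus $(1+o_p(1))\operatorname{Var}(\epsilon)\,k/n$. When $d=1$, we have $k=2\pi^{-2}(\log2)ML$. The leading term does not depend on $f_\tau$, so the error is no smaller when the truth is a single neuron. If $V$ is fixed and $M=n^{(1-c)/(2d+1)}$, the squared error has order $n^{-(d+1+cd)/(2d+1)}(\log n)^d$. As $c\to0$ the exponent approaches $(d+1)/(2d+1)$, the one familiar from upper bounds for sigmoid sieves \cite{CW,HG}.

\section{Normality}

Theorem \ref{thm:risk} gives normality at a randomly drawn covariate. An $L^2$ expansion cannot give it at a prescribed point, because the frequencies near $\Omega$ are fitted nonlinearly and could produce a bias there. We exclude this by using the symmetry of $\K$, after replacing the score by a Gaussian vector. For the replacement we need the following result.

\begin{thm}[{Bonis \cite[Theorem 1]{Bo}}]\label{thm:bonis}
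Let $\xi_1,\dots,\xi_n$ be i.i.d.\ vectors in $\R^N$ with mean zero, identity covariance and finite fourth moments. The quadratic Wasserstein distance between the law of $n^{-1/2}\sum_i\xi_i$ and the standard normal law is at most
$$
14\,N^{1/4}n^{-1/2}\,\big\|E\,\xi_1\xi_1^T|\xi_1|_2^2\big\|_{HS}^{1/2}.
$$
\end{thm}

We replace (A3) by the following assumption.
\begin{itemize}
\item[(A4)] $\log M=o(L)$, $k^2L^d\log n=o(n)$, $\eta_n=o(1/n)$ and $\sup_xE[\epsilon^4\mid X=x]<\infty$.
\end{itemize}
For approximants $f_n^*\in(V/k^2)\K$, we measure the approximation error by
$$
b_n=\sqrt n\,\|f_n^*-f_\tau\|_2+\sqrt{n/k}\,\sup_\X|f_n^*-f_\tau| .
$$

\begin{thm}[Normality at every point]\label{thm:normal}
Assume (A1), (A2) and (A4).
\begin{itemize}
\item[(i)] If $b_n\to0$, then at every interior point $x$ the remainder in \eqref{eq:exp} is $o_p(\sqrt{k/n})$, and
$$
\frac{\hat f_n(x)-f_\tau(x)}{s_n(x)}\dto N(0,1).
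$$
The convergence is joint at finitely many distinct points, with independent limits.
\item[(ii)] If $b_n=o(\sqrt{\log k})$, then for every nondegenerate closed cube $\X_0$ in the interior of $\X$,
$$
\frac1{\sqrt{2\log k}}\,\sup_{x\in\X_0}\frac{|\hat f_n(x)-f_\tau(x)|}{s_n(x)}\pto1 .
$$
\end{itemize}
\end{thm}

\begin{proof}
\emph{Step 1: Gaussian coupling.} In an orthonormal basis of $\cP$, we have $Z=n^{-1/2}\sum_i\psi(\epsilon_i)\phi(X_i)$. The eigenvalues of its covariance lie between $\min(v/w)$ and $\max(v/w)$. After standardization, the matrix in Theorem \ref{thm:bonis} has operator norm at most $C\zeta^2$, and so Hilbert--Schmidt norm at most $C\sqrt N\zeta^2$. On an enlarged probability space there is therefore a centred Gaussian $G\in\cP$, with the same covariance as $Z$, such that
$$
E\|Z-G\|^2\le CN\zeta^2/n\le Ck^2L^d/n\to0 .
$$

\emph{Step 2: a symmetric problem.} Let $\cC'=(1-k^{-2})\cC$. Since $\sqrt n\,\Pi f_n^*\in k^{-2}\cC$,
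\begin{equation}\label{eq:sand}
\cC'\subset\cD\subset\cC'+2k^{-2}\cC .
\end{equation}
Let $h_0$ be the point of $\cC'$ nearest to $G$. The set $\cC'$ is compact, convex and symmetric, so $h_0$ is an odd, $1$-Lipschitz function of $G$. In particular $\|h_0\|\le\|G\|=O_p(\sqrt k)$ and $Eh_0=0$. For every deterministic $u\in L^2$, Gaussian concentration \cite{Ve} gives
\begin{equation}\label{eq:subg}
P\big(|\ip u{h_0}|>t\|u\|\big)\le2e^{-ct^2},\qquad t>0 .
\end{equation}
The same bound holds for $\ip uG$.

Evaluation at a point is a linear functional on $\cP$ of norm at most $\zeta$. By Markov's inequality for polynomials, the uniform norm on $\cP$ is at most twice the maximum over a grid of $O(m^dq^{2d})=O(n)$ points. Hence \eqref{eq:subg} gives $\|h_0\|_\infty=O_p(\zeta\sqrt{\log n})$.

The optimality condition for $h_0$ is $\ip{G-h_0}h\le\ip{G-h_0}{h_0}$ for all $h\in\cC'$. Its right side is at most $\|G\|^2$, so
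\begin{equation}\label{eq:dual}
\sup_{h\in\cC}|\ip{G-h_0}h|=O_p(k).
\end{equation}
The optimality condition, \eqref{eq:sand} and \eqref{eq:dual} show that \eqref{eq:vi} holds with $a_1=\|Z-G\|$ and $a_2=O_p(1/k)$. By (A4), $\rho\sqrt k\to0$. Lemma \ref{lem:comp} gives
\begin{equation}\label{eq:close}
\|\hat h-h_0\|=o_p(1)+O_p(b_n).
\end{equation}

\emph{Step 3: values at points.} Let $Q\subset\X$, with centre $x_0$, be as in Section III. Let $Q'$ be the concentric cube of half the side length. For $x\in Q'$ put
$$
u_x^-(y)=\frac{K^-(x-y)}{\omega(x_0)},\qquad u_x^+(y)=\frac{K^+(x-y)\chi(y)}{\omega(y)} .
$$
Since $\chi=1$ on a neighbourhood of $Q'$, \eqref{eq:planch} gives
\begin{equation}\label{eq:upm}
\big\|u_x^\pm-D_x(x-\cdot)/\omega(x)\big\|^2\le C\delta'k .
\end{equation}
All estimates in this step are uniform in $x\in Q'$.

Apply Lemma \ref{lem:high} to $f=\sqrt n(\hat f_n-f_n^*)\in2R\K$. Using $\log M=o(L)$ and Lemma \ref{lem:poly}, we get
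$$
f(x)=\ip{u_x^+}f+O\big(M^{d+1/2}e^{-\delta L}\big)=\ip{u_x^+}{\hat h}+o(1).
$$
Next apply Lemma \ref{lem:low} to a point mass at $x$. It shows that $u_x^-$ differs negligibly from an element of $Ce^{-\delta L/2}R\K$. Hence $\|u_x^--\Pi u_x^-\|=o(1)$. By \eqref{eq:dual} and $\log k=o(L)$, it also follows that
$$
\ip{u_x^-}{G-h_0}=O_p(ke^{-\delta L/2})=o_p(1).
$$
Combining the last two displays with \eqref{eq:close}, we obtain
\begin{equation}\label{eq:point}
\sqrt n\big(\hat f_n(x)-f_\tau(x)\big)=U_1(x)+U_2(x)+\sqrt k\,\big(o_p(1)+O_p(b_n)\big),
\end{equation}
where
$$
U_1(x)=\ip{u_x^-}G,\qquad U_2(x)=\ip{u_x^+-u_x^-}{h_0}.
$$
The process $U_1$ is centred Gaussian, with covariance $\int u_x^-u_{x'}^-\,vp\,dy+o(k)$. The process $U_2$ contains all the nonlinearity. By \eqref{eq:subg} and \eqref{eq:upm},
\begin{equation}\label{eq:U2}
P\big(|U_2(x)|>t\sqrt{\delta'k}\big)\le2e^{-ct^2}.
\end{equation}

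\emph{Step 4: proof of (i).} Take $x_0=x$, with $\delta$ so small that $Q\subset\X$. By Step 1, $U_1(x)=W(\Pi u_x^-)+o_p(\sqrt k)$. By \eqref{eq:upm}, $E(W(\Pi u_x^-)-T(x))^2\le C\delta'k$. In view of \eqref{eq:point} and \eqref{eq:U2}, $\sqrt{n/k}\,\mathrm{Rem}_n(x)$ is the sum of $o_p(1)$ and a variable with second moment at most $C\delta'$. Letting $\delta\to0$ shows that it is $o_p(1)$. Lemma \ref{lem:clt} gives the remaining claims.

\emph{Step 5: proof of (ii).} Cover $\X_0$ by finitely many cubes $Q'$ with centres in $\X_0$. On each of them, $\operatorname{sd}(U_1(x))/(\sqrt n\,s_n(x))$ is within $C\sqrt{\delta'}$ of one. This follows from \eqref{eq:planch}, because $K^-$ concentrates at the origin and $vp$ is uniformly continuous.

By Plancherel's identity, $\|u_x^\pm-u_{x'}^\pm\|\le C\sqrt k\,\Omega|x-x'|_2$. By \eqref{eq:subg}, the increments of $U_1$ and $U_2$ are sub-Gaussian for this distance. Divide $Q'$ into $k^{1+o(1)}$ small cubes of side at most $1/(\Omega\log k)$. By the tail form of Dudley's inequality \cite{Ve}, the oscillation of either process on one small cube exceeds $C(1+t)\sqrt k/\log k$ with probability at most $2e^{-t^2}$. The largest oscillation is therefore $o_p(\sqrt k)$. A union bound over the centres of the small cubes now shows that, with probability tending to one,
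$$
\sup_{Q'}\frac{|U_1|}{\operatorname{sd}(U_1)}\le(1+\delta)\sqrt{2\log k},\qquad \sup_{Q'}|U_2|\le C\sqrt{\delta'k\log k}.
$$

For the lower bound, choose $k^{1-o(1)}$ points of one set $Q'\cap\X_0$ at mutual distances at least $(\log k)/\Omega$. The kernel $K^-$ is a fixed Schwartz function rescaled by $1/\Omega$. Hence the correlations of $U_1$ between these points are at most some $\varrho_n\to0$. Compare the standardized values with $\sqrt{1-\varrho_n}\,N_j+\sqrt{\varrho_n}\,N_0$, where the $N_j$ are independent standard normal variables. By Slepian's inequality, their maximum exceeds $(1-\delta)\sqrt{2\log k}$ with probability tending to one.

By \eqref{eq:point}, the ratio in (ii) is within $C\sqrt{\delta'}$ of one with probability tending to one. Let $\delta\to0$.
\end{proof}

The factor $\kappa_n(x)$ is known from the tuning parameters, and the rest of the variance can be estimated from the residuals $\hat\epsilon_i=Y_i-\hat f_n(X_i)$. Let $I_x$ be the cube of side $1/\log n$ centred at $x$, and put
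$$
\hat s_n^2(x)=\kappa_n(x)\operatorname{vol}(I_x)\,\frac{\sum_{X_i\in I_x}\psi(\hat\epsilon_i)^2}{\big(\sum_{X_i\in I_x}|\tau-\one\{\hat\epsilon_i<0\}|\big)^2}.
$$

\begin{cor}\label{cor:ci}
Under the conditions of Theorem \ref{thm:normal}(i), at every interior $x$ the interval $\hat f_n(x)\pm\Phi^{-1}(1-\alpha/2)\,\hat s_n(x)$ contains $f_\tau(x)$ with probability tending to $1-\alpha$. Under the conditions of Theorem \ref{thm:normal}(ii), the probability that the band $\hat f_n\pm t\sqrt{2\log k}\,\hat s_n$ contains $f_\tau$ on all of $\X_0$ tends to one if $t>1$ and to zero if $0<t<1$.
\end{cor}

\begin{proof}
It suffices to show that $\hat s_n/s_n\pto1$ uniformly on $\X_0$. Theorem \ref{thm:normal}(ii), applied to a slightly larger cube, gives $\hat\epsilon_i-\epsilon_i=o_p(1)$ uniformly over the observations involved. Let $F(\epsilon)$ be one of
$$
\psi(\epsilon)^2,\qquad|\tau-\one\{\epsilon<0\}|,\qquad1+|\epsilon|,\qquad\one\{|\epsilon|\le a\}.
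$$
Cubes form a VC class and $F(\epsilon)$ is square integrable. So the averages $(n\operatorname{vol}I_x)^{-1}\sum_{X_i\in I_x}F(\epsilon_i)$ are uniformly within $O_p(n^{-1/2}\log^dn)$ of their means. For the first two choices the means converge uniformly to $vp$ and $wp$. The last two choices, with $a$ arbitrarily small, show that replacing $\epsilon_i$ by $\hat\epsilon_i$ changes the first two averages by $o_p(1)$.
\end{proof}

Finally, we give tuning parameters that satisfy the assumptions.

\begin{cor}\label{cor:sob}
Assume (A1), $r_n/k\to\infty$ and $\eta_n=o(1/n)$. In (b) and (c), assume also that $\sup_xE[\epsilon^4\mid X=x]<\infty$.
\begin{itemize}
\item[(a)] Let $f_\tau\in H^s$ with $s>0$. Take $M=n^{1/(2s+d)}/\log n$ and $V=n^a$, where $a>(1+d/2-s)_+/(2s+d)$. Then Theorems \ref{thm:kernel} and \ref{thm:risk} apply, and the $L^2$ error has order $n^{-s/(2s+d)}$.
\item[(b)] Let $f_\tau\in H^s$ be continuous, with $s>d$, and take $V=\exp(\log^2n)$. If $M=n^{1/(2s)}/\log^2n$, then both parts of Theorem \ref{thm:normal} apply, and $s_n(x)$ has order $n^{-(s-d/2)/(2s)}$. If $M=(n/\log n)^{1/(2s)}/\log^2n$, then part (ii) applies, and the uniform error on $\X_0$ has order $(\log n/n)^{(s-d/2)/(2s)}$.
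\item[(c)] Let $f_\tau$ be a fixed finite sigmoid network. Take $M=\log^2n$ and $V=n^a$ with any $a>0$. Then Theorems \ref{thm:kernel}, \ref{thm:risk} and \ref{thm:normal} all apply.
\end{itemize}
\end{cor}

\begin{proof}
In (a), the condition on $a$ implies $1+2a>(2d+1)/(2s+d)$. So $L$ has order $\log n$, $k$ has order $n^{d/(2s+d)}$, and (A2) holds. Lemma \ref{lem:sob} with $\vartheta$ small gives (A3).

In (b), $L\sim\log^2n$, and $k$ has order $n^{d/(2s)}$ or $(n/\log n)^{d/(2s)}$. Since $s>d$, (A2) and (A4) hold. Lemma \ref{lem:sob} with $\vartheta=1/2$ gives $f_n^*\in(V/k^2)\K$ with $b_n=o(\sqrt n\,k^{-s/d})$. This is $o(1)$ in the first case and $o(\sqrt{\log k})$ in the second.

In (c), $k$ has order $(\log n)^{3d}$ and $V/k^2\to\infty$, so we may take $f_n^*=f_\tau$.
\end{proof}

The three rates in (a) and (b) are the minimax rates over balls of $H^s$ for the $L^2$, pointwise and uniform losses \cite{Ne,DL}. The limit laws are asserted for each fixed $f_\tau$, not uniformly over a ball.

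The results concern near-global minimizers of the empirical risk, and do not say whether a given training algorithm finds one. We have not determined whether normality at every point persists when $\log M$ is comparable to $L$, where Theorems \ref{thm:kernel} and \ref{thm:risk} still hold. Nor do we treat $M^{2d+1}$ near or above $nV^2$, the value at which the cutoff $\Omega$ in \eqref{eq:kernel} vanishes.

\end{document}
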